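\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=.9in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{asu}{\sc Assumption}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{thm}{\sc Theorem}
\newtheorem{pro}{\sc Proposition}
\newtheorem{lem}{\sc Lemma}
\newtheorem{definition}{\sc Definition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The spillovers implied by the copula of volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how strongly two stochastic volatility processes must interact for their stationary copula to have upper tail dependence. We fix a diffusion model for each margin, allow a general stochastic correlation between the shocks, and measure a spillover by the fraction of mean reversion that it cancels. One differential inequality then characterizes, up to closure, the attainable tails of the copula. It gives the largest tail dependence coefficient explicitly, and it reveals a threshold. With equal speeds and a shock correlation of at most $\rho$, spillovers of size up to $(1-\rho)/2$ produce no tail dependence at all, whereas any larger size can. Without spillovers, tail dependence is possible if and only if the two marginal models pass an integral test, and the shocks must then become perfectly correlated in the tail. We also show that no correlation process can give a Heston or log-normal volatility a Gumbel copula with another volatility diffusion. In this class of models, the Gumbel copula recently fitted to U.S. equity and treasury volatility requires a spillover of at least $0.95(1-\rho)$.

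\bigskip \noindent \textbf{JEL Classification}: C14; C32; C58.

\medskip \noindent \textbf{Keywords}: Copula; diffusion; sharp bound; stochastic volatility; tail dependence; volatility spillover.
\end{abstract}

\section{Introduction}

Two markets can be turbulent together because their volatilities receive correlated shocks, or because turbulence in one slows the return to calm in the other. The second channel is a spillover. Separating the two is a recurring theme in financial economics \citep[e.g.,][]{FR02,DY09}.

\citet{CLLP26} show how to recover the copula of two latent spot variance processes from high-frequency prices. For U.S. equity and treasury futures, they find a close fit with a Gumbel copula whose upper tail dependence coefficient is about $0.40$. In their simulations, they attach a Gumbel copula to two Ornstein--Uhlenbeck log-variance processes. Sklar's theorem allows any copula to be combined with any marginal \emph{distributions}. It says nothing about combining it with marginal \emph{dynamics}. This raises a question: can correlated shocks produce such a copula of volatility, and if not, how much spillover does it take?

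The closest earlier work falls in two groups. The first concerns linear recursions with power tails. \citet{S99} studies the joint extremes of GARCH models with constant conditional correlation. \citet{MW22} and \citet{D21} prove that the components of a diagonal recursion, which has no spillovers, are asymptotically independent unless their multipliers match exactly after standardization; see also \citet{DM25}. The second group concerns diffusions that are coupled only through the correlation of their Brownian motions. \citet{B12} and \citet{JK13,JK21} derive partial differential equations for the copula of such pairs, and use them to examine which copulas can be reached. To our knowledge, neither group gives a quantitative relation between spillovers and tail dependence, or decides when two general diffusions can be made tail dependent.

We make four contributions. First, given bounds on the spillovers and the shock correlation, we characterize the closure of the set of attainable copula tails (Theorem \ref{thm:char}). The pair of volatilities need not be Markov, and the margins can be light- or heavy-tailed. They enter through a single number, the ratio of their speeds. Second, we compute the supremum of the tail dependence coefficient. For spillovers of bounded size, it vanishes up to an explicit threshold and is positive beyond it (Theorem \ref{thm:threshold}). For spillovers that are only bounded on average, there is no threshold, and we again obtain the exact value (Theorem \ref{thm:rare}). Third, we give a necessary and sufficient condition for tail dependence to be attainable with no spillovers (Theorem \ref{thm:test}). Fourth, we apply the theory to the Gumbel copula (Corollaries \ref{cor:gumbel} and \ref{cor:nogumbel}). The bounds turn a static object, the copula, into a lower bound on a drift effect.

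The setting is described in Section \ref{sec:setting}. Section \ref{sec:spill} links the spillovers to the copula. The main results are in Section \ref{sec:theory}, and Section \ref{sec:appl} evaluates them at the published estimates. Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{The setting} \label{sec:setting}

Let $V^X$ and $V^Y$ be stationary spot variance processes with continuous paths:
\begin{equation} \label{eq:V}
\dd V_t^Z = b_t^Z \dd t + \sigma^Z(V_t^Z) \dd B_t^Z, \quad Z = X,Y, \qquad \dd\langle B^X,B^Y\rangle_t = \rho_t \dd t.
\end{equation}
Here, $B^X$ and $B^Y$ are Brownian motions in a common filtration. The drifts $b^Z_t$ and the correlation $\rho_t$ are progressively measurable, so they can depend on the past and on hidden factors. The marginal distribution functions are $F$ and $G$. Their densities and the functions $\sigma^Z$ are smooth and positive on $(0,\infty)$.

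The copula depends only on ranks, so we pass to the standard exponential scale:\footnote{\citet{BST16} use the analogous uniform scale to study the serial dependence of one diffusion.}
\[
\xi_t = -\log\big(1-F(V_t^X)\big), \qquad \zeta_t = -\log\big(1-G(V_t^Y)\big).
\]
Write $\sigma = \sigma^X$, $f = F'$ and $h = f/(1-F)$. The scalar diffusion with coefficient $\sigma$ and reversible density $f$ has drift $b = (\sigma^2 f)'/(2f)$. We define the \emph{speed} $\alpha$ and the \emph{spillover} $\gamma^X$ by
\[
\alpha(\xi_t) = (\sigma h)(V_t^X), \qquad \gamma_t^X = \frac{2\big(b_t^X - b(V_t^X)\big)}{(\sigma^2 h)(V_t^X)},
\]
and define $\beta$ and $\gamma^Y$ in the same way for $Y$. By It\^o's formula, \eqref{eq:V} is equivalent to
\begin{equation} \label{eq:sde}
\begin{aligned}
\dd \xi_t &= \tfrac12 \big\{ (\alpha^2)'(\xi_t) - (1-\gamma_t^X)\alpha^2(\xi_t) \big\} \dd t + \alpha(\xi_t) \dd B_t^X, \\
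\dd \zeta_t &= \tfrac12 \big\{ (\beta^2)'(\zeta_t) - (1-\gamma_t^Y)\beta^2(\zeta_t) \big\} \dd t + \beta(\zeta_t) \dd B_t^Y.
\end{aligned}
\end{equation}
The functions $\alpha$ and $\beta$ represent the marginal models. They are fixed throughout and satisfy the following condition.

\begin{asu} \label{asu:speed}
The functions $\alpha$ and $\beta$ are smooth and positive on $(0,\infty)$, with $\int_0^1 \alpha^{-2} = \int_0^1 \beta^{-2} = \infty$. As $x \to \infty$, $\alpha'/\alpha$ and $\beta'/\beta$ are $O(1/x)$, and $\alpha(x)/\beta(x) \to r \in [0,1]$.
\end{asu}

The integral condition keeps the scalar diffusions away from zero. The restriction $r \leq 1$ only labels the slower asset as $X$. The usual expansions of the normal, gamma and inverse gamma hazard rates verify the assumption for the standard models, and give:
\begin{center}
\begin{tabular}{lll}
Log-normal: & $\dd \log V = \kappa(\bar v - \log V)\dd t + \sigma \dd B$, & $\alpha^2(x) = 4\kappa x + O(\log x)$; \\
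Heston, $2\kappa \bar v \geq \sigma^2$: & $\dd V = \kappa(\bar v - V)\dd t + \sigma \sqrt{V} \dd B$, & $\alpha^2(x) = 2\kappa x + O(\log x)$; \\
GARCH diffusion: & $\dd V = \kappa(\bar v - V)\dd t + \sigma V \dd B$, & $\alpha(x) = \sigma + 2\kappa/\sigma + O(1/x)$.
\end{tabular}
\end{center}
At high levels, $(\alpha^2)'$ is negligible relative to $\alpha^2$. Hence, $\gamma_t^X$ is the fraction of the mean reversion of $\xi$ that is switched off at time $t$.

\begin{definition}
A joint model is a solution of \eqref{eq:sde} in $(0,\infty)^2$ such that the law of $(\xi_t,\zeta_t,\gamma_t^X,\gamma_t^Y,\rho_t)$ does not depend on $t$, the variables $\xi_0$ and $\zeta_0$ are standard exponential, and $\gamma_0^X \one_{\{\xi_0 \in I\}}$ and $\gamma_0^Y \one_{\{\zeta_0 \in I\}}$ are integrable for compact $I \subset (0,\infty)$. It has no spillovers if $\E[\gamma_0^Z \mid \xi_0,\zeta_0] = 0$ for $Z = X,Y$.
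\end{definition}

We set $H(x,y) = \PP(\xi_0 > x, \zeta_0 > y)$. In terms of the copula of volatility, $H(x,y) = 1-u-v+C(u,v)$ with $u = 1-e^{-x}$ and $v = 1-e^{-y}$. The upper tail concentration function is $\lambda(L) = e^L H(L,L)$. We write $\bar\lambda_U = \limsup_{L \to \infty} \lambda(L)$, and $\lambda_U$ if the limit exists. More generally, a model has \emph{tail function} $w$ if
\[
w(z) = \lim_{L \to \infty} \PP(\zeta_0 > L-z \mid \xi_0 > L), \qquad z \in \mathbb{R}.
\]
In that case $\lambda_U = w(0)$, and $e^L H(L+x,L+y) \to e^{-x} w(x-y)$. The mixed derivative of this limit is a nonnegative measure. Therefore, $w$ belongs to the set $\mathcal{W}$ of continuous functions such that $0 \leq w \leq \min(1,e^z)$ and $\mu = w'-w''$ is a nonnegative measure. The latter condition says that $t \mapsto w(\log t)$ is concave, so $w \in \mathcal{W}$ if and only if
\begin{equation} \label{eq:rep}
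w(z) = \int \min(1,e^{z-t}) \mu(\dd t), \qquad \mu \geq 0, \quad \int \mu(\dd t) \leq 1, \quad \int e^{-t} \mu(\dd t) \leq 1.
\end{equation}
This is the usual spectral representation, and $\mu$ describes the gap $\xi_0-\zeta_0$ when $\xi_0$ is large. Almost everywhere, $(w-w')(z) = \int_{-\infty}^z \mu(\dd t)$ and $e^{-z}w'(z) = \int_z^\infty e^{-t}\mu(\dd t)$.

\section{Measuring spillovers} \label{sec:spill}

The spillovers and the correlation affect the copula through the conditional means
\[
A^X(x,y) = \E\big[\gamma_0^X \one_{\{\zeta_0 > y\}} \mid \xi_0 = x\big], \qquad A^Y(x,y) = \E\big[\gamma_0^Y \one_{\{\xi_0 > x\}} \mid \zeta_0 = y\big],
\]
and $\bar\rho(x,y) = \E[\rho_0 \mid \xi_0 = x, \zeta_0 = y]$. In formulas with two variables, $\alpha = \alpha(x)$, $\beta = \beta(y)$ and $z = x-y$, and the subscripts $x$ and $y$ denote partial derivatives.

\begin{pro} \label{pro:pde}
In every joint model, $\E[\gamma_0^X \mid \xi_0] = \E[\gamma_0^Y \mid \zeta_0] = 0$. Moreover, in the sense of distributions on $(0,\infty)^2$,
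\begin{equation} \label{eq:pde}
\alpha^2 \big( H_{xx} + H_x + e^{-x}A^X \big) + \beta^2 \big( H_{yy} + H_y + e^{-y}A^Y \big) + 2\alpha\beta\bar\rho\, H_{xy} = 0,
\end{equation}
where $H_{xy}$ is the law of $(\xi_0,\zeta_0)$.
\end{pro}

The first statement shows that a spillover is the part of the drift that the own level does not predict. It may be a causal effect, or the trace of a hidden common factor in the drifts. Equation \eqref{eq:pde} is an integrated Fokker--Planck equation. Without the terms $A^X$ and $A^Y$, it is a stationary form of the equations of \citet{B12} and \citet{JK13}.

Next, we fix constants $\rho \in [0,1]$ and $s_X,s_Y,m_X,m_Y \geq 0$, and restrict the dynamics in the joint tail.

\begin{asu} \label{asu:spill}
For some $L_0$, $\rho_0 \leq \rho$ almost surely on $\{\xi_0 > L_0, \zeta_0 > L_0\}$. In addition,
\[
A^X(x,y) \leq s_X \PP(\zeta_0 > y \mid \xi_0 = x) + m_X + o(1), \qquad A^Y(x,y) \leq s_Y \PP(\xi_0 > x \mid \zeta_0 = y) + m_Y + o(1),
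\]
almost everywhere, where $o(1)$ tends to zero as $x,y \to \infty$, uniformly for bounded $x-y$.
\end{asu}

We denote by $\mathcal{M}$ the set of joint models that satisfy Assumption \ref{asu:spill}. There are two leading cases. We can take $m_X = m_Y = 0$ if
\begin{equation} \label{eq:pointwise}
\gamma_0^X \leq s_X \quad \text{and} \quad \gamma_0^Y \leq s_Y \quad \text{on } \{\xi_0 > L_0, \zeta_0 > L_0\}, \text{ for some } L_0.
\end{equation}
We can take $s_X = s_Y = 0$ if $\E[(\gamma_0^X)^+ \mid \xi_0] \leq m_X$ and $\E[(\gamma_0^Y)^+ \mid \zeta_0] \leq m_Y$ at high levels. The second case allows spillovers that are very large but rare.

\section{Asymptotic theory} \label{sec:theory}

The results are stated in terms of
\[
D = 1+r^2-2\rho r, \qquad \epsilon_1 = \frac{r^2 s_X}{D}, \quad \epsilon_2 = \frac{s_Y}{D}, \quad \eta_1 = \frac{r^2 m_X}{D}, \quad \eta_2 = \frac{m_Y}{D}.
\]
In units of $\beta^2$, $D$ is the smallest variance rate of the gap $\xi-\zeta$ in the joint tail. It is positive unless $r = \rho = 1$, a case that we return to in Section \ref{sec:none}.

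\begin{thm} \label{thm:char}
Suppose that $D > 0$. A function $w$ is a locally uniform limit of tail functions of models in $\mathcal{M}$ if and only if $w \in \mathcal{W}$ and, in the sense of distributions,
\begin{equation} \label{eq:ineq}
w' - w'' \leq \epsilon_1 (w-w') + \epsilon_2 w' + \eta_1 + \eta_2 e^z.
\end{equation}
The approximating models can be chosen with a positive, smooth stationary density, and with $\gamma^X_t$, $\gamma^Y_t$ and $\rho_t$ smooth functions of $(\xi_t,\zeta_t)$.
\end{thm}

In particular, the tail function of any model in $\mathcal{M}$ satisfies \eqref{eq:ineq}. The inequality expresses a balance. The shocks pull the two ranks apart at a rate proportional to $D\mu$, and the spillovers must bring them back together. We now maximize $w(0)$ subject to this constraint. The upper bounds below do not presume that a tail function exists.

\begin{thm} \label{thm:threshold}
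Suppose that $D > 0$ and $m_X = m_Y = 0$.
\begin{enumerate}
\item[(i)] Every model in $\mathcal{M}$ has $\lambda_U = 0$ if
\begin{equation} \label{eq:threshold}
r\sqrt{s_X} + \sqrt{s_Y} \leq \sqrt{1+r^2-2\rho r}.
\end{equation}
\item[(ii)] If \eqref{eq:threshold} fails, let $Q(q) = \epsilon_1(1-q) + \epsilon_2 q - q(1-q)$. There is a unique $q_0 \in (0,1)$ with
\begin{equation} \label{eq:J}
\int_0^{q_0} \frac{q}{Q(q)} \dd q = \int_{q_0}^1 \frac{1-q}{Q(q)} \dd q \equiv J < \infty,
\end{equation}
and $\sup_{\mathcal{M}} \bar\lambda_U = e^{-J}$. The supremum is approached by models for which $\lambda_U$ exists. If $\epsilon_1,\epsilon_2 > 0$, they can be chosen to satisfy \eqref{eq:pointwise}.
\item[(iii)] If $\epsilon_1 = \epsilon_2 = \epsilon > 1/4$, then
\begin{equation} \label{eq:closed}
\sup_{\mathcal{M}} \bar\lambda_U = \sqrt{1+k^2}\, \exp(-k \arctan k), \qquad k = (4\epsilon-1)^{-1/2}.
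\end{equation}
\end{enumerate}
\end{thm}

Since $2D - (1-\rho)(1+r)^2 = (1+\rho)(1-r)^2 \geq 0$, tail dependence requires
\[
\max(s_X,s_Y) > \frac{1-\rho}{2},
\]
whatever the marginal models are. This constant is exact for $r = 1$. As $\epsilon \downarrow 1/4$, the bound \eqref{eq:closed} is equivalent to $k e^{1-\pi k/2}$, so it vanishes faster than any power of the distance to the threshold.

A Gaussian example illustrates the result. Let the centered log-variances follow $\dd v_i = -\kappa(v_i - c v_j)\dd t + \sigma \dd B_i$, for $i \neq j$, with independent shocks and $0 < c < 1$. Their copula is Gaussian with correlation $c$, and on the diagonal both spillovers tend to $c/(1+c)$. These models have no tail dependence, and they fill exactly the range $(0,1/2)$ below the threshold.

The threshold disappears if we only restrict the average spillover.

\begin{thm} \label{thm:rare}
Suppose that $D > 0$, $s_X = s_Y = 0$ and $\eta_1+\eta_2 > 0$. There are $z_- < 0 < z_+$ such that $\int_{z_-}^{z_+} (\eta_1+\eta_2 e^z) \dd z = \int_{z_-}^{z_+} (\eta_1 e^{-z}+\eta_2) \dd z = 1$, and
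\[
\sup_{\mathcal{M}} \bar\lambda_U = \int_{z_-}^{z_+} \min(1,e^{-z}) (\eta_1+\eta_2 e^z) \dd z.
\]
If $\eta_1 = \eta_2 = \eta$, this equals $2\eta(k+1-e^{-k})$, where $2\eta(k+\sinh k) = 1$. It is then equivalent to $2\eta\log(1/\eta)$ as $\eta \to 0$.
\end{thm}

\subsection{Tail dependence without spillovers} \label{sec:none}

We now remove the spillovers and leave the correlation unrestricted. Theorem \ref{thm:threshold} with $\rho = 1$ shows that tail dependence requires $r = 1$. That is not sufficient, however, because the rate at which the speeds merge also matters.

\begin{thm} \label{thm:test}
There is a joint model with no spillovers and $\liminf_{L \to \infty} \lambda(L) > 0$ if and only if
\begin{equation} \label{eq:test}
\int_1^\infty \left( \frac{\alpha(x)}{\beta(x)} - 1 \right)^2 \dd x < \infty.
\end{equation}
If \eqref{eq:test} holds, there is such a model with $\gamma^X = \gamma^Y = 0$ and $B^X = B^Y$, for which $\lambda_U$ exists. Moreover, in every joint model with no spillovers and $\liminf_{L \to \infty} \lambda(L) > 0$, there are $\ell, L_0 > 0$ such that
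\begin{equation} \label{eq:rho}
\int_{L_0}^\infty \E\big[ 1-\rho_0 \mid (\xi_0,\zeta_0) \in (L,L+\ell]^2 \big] \dd L < \infty.
\end{equation}
\end{thm}

The criterion has the form of the dichotomy of \citet{K48}. For two GARCH diffusions, it says that they share the value of $\sigma+2\kappa/\sigma$. This is the continuous-time counterpart of the matching condition in \citet{D21}. For two Heston models, or two log-normal models, it says that they share $\kappa$, whatever their other parameters are. A Heston model can be tail dependent with a log-normal model if and only if its $\kappa$ is exactly twice as large.

\subsection{The Gumbel copula}

The Gumbel copula is $C(u,v) = \exp\big(-[(-\log u)^\theta + (-\log v)^\theta]^{1/\theta}\big)$, where we take $\theta > 1$. Its tail function is $w_\theta(z) = 1+e^z-(1+e^{\theta z})^{1/\theta}$. Knowledge of this shape gives a stronger conclusion than the value $\lambda_U = 2-2^{1/\theta}$ alone.

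\begin{corollary} \label{cor:gumbel}
Suppose that $D > 0$ and $m_X = m_Y = 0$. If a model in $\mathcal{M}$ has tail function $w_\theta$, then
\begin{equation} \label{eq:gumbel}
r^2 s_X + s_Y \geq c_\theta D, \qquad c_\theta = \frac{\theta-1}{2(2^{1-1/\theta}-1)}.
\end{equation}
In particular, $\max(s_X,s_Y) \geq c_\theta(1-\rho)$. Conversely, if \eqref{eq:gumbel} holds and $r^2 s_X = s_Y$, then $w_\theta$ is a limit of tail functions of models in $\mathcal{M}$.
\end{corollary}

As $\theta \downarrow 1$, $c_\theta \to 1/(2\log 2) \approx 0.72$. Hence, even a Gumbel copula that is close to independence needs substantial spillovers, unless $\rho$ is close to one. The next result shows that an unrestricted correlation does not help for the most common marginal models.

\begin{corollary} \label{cor:nogumbel}
If a joint model with no spillovers has a Gumbel copula with $\theta > 1$, then $\alpha$ and $\beta$ are bounded on $[1,\infty)$. In particular, neither marginal model is Heston or log-normal.
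\end{corollary}

Thus, two Ornstein--Uhlenbeck processes in a common filtration never have a stationary Gumbel copula with $\theta > 1$, even if they share $\kappa$. \citet{CLLP26} impose this stationary law in their simulations with a Metropolis--Hastings step. That serves the purpose of testing an estimator, but the corollary shows that the step cannot be interpreted as a choice of correlation between the Brownian motions.

\section{Empirical illustration} \label{sec:appl}

\citet{CLLP26} report $\hat\theta = 1.4786$ for E-mini S\&P 500 and 10-year treasury note futures. This gives $\lambda_U = 0.402$ and $c_\theta = 0.951$. Table \ref{tab:bounds} shows the implied lower bounds on the spillovers. We take the estimate at face value and make no allowance for sampling or measurement error.

\begin{table}[ht]
\centering
\caption{Smallest spillovers compatible with the copula of volatility.} \label{tab:bounds}
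\smallskip
\begin{tabular}{llcccc}
\hline\hline
Feature of the copula & Bound on & $\rho=0$ & $\rho=0.25$ & $\rho=0.50$ & $\rho=0.75$ \\
\hline
$\lambda_U > 0$ & $\max(s_X,s_Y)$ & 0.50 & 0.38 & 0.25 & 0.13 \\
$\lambda_U = 0.402$ & $\max(s_X,s_Y)$ & 0.71 & 0.54 & 0.36 & 0.18 \\
Gumbel tail, $\theta = 1.4786$ & $\max(s_X,s_Y)$ & 0.95 & 0.71 & 0.48 & 0.24 \\
$\lambda_U = 0.402$ & $\max(m_X,m_Y)$ & 0.12 & 0.09 & 0.06 & 0.03 \\
\hline\hline
\end{tabular}

\smallskip
\parbox{0.92\textwidth}{\footnotesize \emph{Note.} The entries are the sharp bounds for $r = 1$. Rows 1--3 set $m_X = m_Y = 0$, and row 4 sets $s_X = s_Y = 0$. Rows 1 and 3 remain valid lower bounds for every $r$.}
\end{table}

Suppose, for example, that the correlation of volatility shocks does not exceed one half in turbulent periods. Within \eqref{eq:V}, the fitted copula then requires states of joint stress in which nearly half of the mean reversion of one volatility is switched off.

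\section{Conclusion} \label{sec:concl}

The copula of volatility restricts the dynamics that can generate it. We have characterized this restriction in the upper tail, found the largest tail dependence that a given amount of spillover can sustain, and determined when correlated shocks suffice on their own. The analysis covers continuous volatility paths whose diffusion coefficients depend on the own level. It does not cover common jumps or a separate factor in the volatility of volatility. If the measured spillovers and shock correlation fall short of our bounds, those mechanisms are the natural candidates to explain the copula.

\appendix
\section{Appendix}

We write $K$ and $c$ for positive constants that can change from line to line. We fix a smooth nondecreasing function $\chi$ that equals zero on $(-\infty,1]$ and one on $[2,\infty)$. By Assumption \ref{asu:speed},
\begin{equation} \label{eq:slow}
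|\log \alpha(x) - \log \alpha(y)| + |\log \beta(x) - \log \beta(y)| \leq K |\log x - \log y|, \qquad x,y \geq 1.
\end{equation}
The generator associated with \eqref{eq:sde} is given by
\[
2\mathcal{L}f = (\alpha^2 f_x)_x - (1-\gamma^X)\alpha^2 f_x + (\beta^2 f_y)_y - (1-\gamma^Y)\beta^2 f_y + 2\bar\rho\alpha\beta f_{xy}.
\]
In a general joint model, $\mathcal{L}f(\xi_0,\zeta_0)$ is evaluated with the coefficients $\gamma_0^X$, $\gamma_0^Y$ and $\rho_0$.

\begin{proof}[Proof of Proposition \ref{pro:pde}]
Take $\phi \in C_c^\infty((0,\infty)^2)$ and set $f(x,y) = \int_0^x\int_0^y \phi$. This function and its derivatives are bounded. Moreover, $f_x$ vanishes unless $x$ lies in a compact subset of $(0,\infty)$, and likewise for $f_y$ and $y$. It\^o's formula and stationarity therefore give $\E[\mathcal{L}f(\xi_0,\zeta_0)] = 0$.

The function $g = (\alpha^2 f_x)_x - \alpha^2 f_x$ satisfies $g = \int_0^x\int_0^y g_{xy}$, where $g_{xy} = (\alpha^2\phi)_{xx} - (\alpha^2\phi)_x$. By Fubini's theorem,
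\[
\E[g(\xi_0,\zeta_0)] = \iint g_{xy} H = \big\langle \alpha^2(H_{xx}+H_x), \phi \big\rangle, \qquad \E\big[\gamma_0^X (\alpha^2 f_x)(\xi_0,\zeta_0)\big] = \iint \alpha^2 e^{-x} A^X \phi.
\]
The terms in $y$ are symmetric, and the cross term is $\langle 2\alpha\beta\bar\rho H_{xy},\phi\rangle$. This proves \eqref{eq:pde}.

For $\phi \in C_c^\infty((0,\infty))$ and $f(x) = \int_0^x \phi$, the same argument gives $\E[\gamma_0^X (\alpha^2\phi)(\xi_0)] = -\int (e^{-x}\alpha^2\phi)' = 0$. This and its analogue for $Y$ prove the first claim.
\end{proof}

The next lemma passes to the limit in \eqref{eq:pde}. We set $H^L(x,y) = e^L H(L+x,L+y)$ and
\[
\mathcal{B} = r^2\big(\partial_{xx} + (1-s_X)\partial_x\big) + \partial_{yy} + (1-s_Y)\partial_y + 2\rho r\, \partial_{xy}.
\]
For $W(x,y) = e^{-x}w(x-y)$, direct differentiation gives
\begin{equation} \label{eq:reduce}
\mathcal{B}W + r^2 m_X e^{-x} + m_Y e^{-y} = D e^{-x} \big\{ \epsilon_1(w-w') + \epsilon_2 w' + \eta_1 + \eta_2 e^z - (w'-w'') \big\}.
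\end{equation}

\begin{lem} \label{lem:limit}
For a model in $\mathcal{M}$, every sequence $L \to \infty$ has a subsequence along which $H^L$ converges locally uniformly on $\mathbb{R}^2$. Each limit satisfies $\mathcal{B}H^\infty + r^2 m_X e^{-x} + m_Y e^{-y} \geq 0$ in the sense of distributions.
\end{lem}

\begin{proof}
We have $0 \leq H^L \leq \min(e^{-x},e^{-y})$, $|H_x^L| \leq e^{-x}$ and $|H_y^L| \leq e^{-y}$. The Arzel\`a--Ascoli theorem gives the subsequence, and the gradients converge weakly-$*$ on compact sets.

Divide \eqref{eq:pde} by $\beta^2$, and apply Assumption \ref{asu:spill} together with $e^{-x}\PP(\zeta_0 > y \mid \xi_0 = x) = -H_x$ and $H_{xy} \geq 0$. With $R = \alpha(L+x)/\beta(L+y)$, we get on each bounded open set, for large $L$,
\[
R^2\big( H^L_{xx} + (1-s_X)H^L_x + m_X e^{-x} \big) + H^L_{yy} + (1-s_Y)H^L_y + m_Y e^{-y} + 2\rho R H^L_{xy} \geq -o(1).
\]
By Assumption \ref{asu:speed}, $R \to r$ locally in $C^1$. We test against a nonnegative function, integrate the second-order terms by parts once, and pass to the limit.
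\end{proof}

To construct models, we use Echeverr\'ia's theorem \citep[Theorem 4.9.17]{EK86}. Let $E$ be locally compact and separable, and let $\mathcal{L}$ be an operator on $C_0(E)$ that satisfies the positive maximum principle and whose domain is a dense algebra. If a probability measure $\pi$ satisfies $\int \mathcal{L}\phi \,\dd\pi = 0$ on that domain, then the martingale problem has a stationary solution with marginal law $\pi$ in the one-point compactification of $E$.

\begin{lem} \label{lem:exist}
Let $\gamma^X$, $\gamma^Y$ and $\bar\rho$ be continuous functions on $(0,\infty)^2$, with $|\bar\rho| \leq 1$, $\gamma^X = 0$ for $x \leq 1$, and $\gamma^Y = 0$ for $y \leq 1$. Let $\pi$ be a law with standard exponential margins, under which $\alpha^2|\gamma^X| + \beta^2|\gamma^Y|$ is integrable. Suppose that, in the sense of distributions,
\begin{equation} \label{eq:fp}
\big\{\alpha^2(\pi_x + \pi - \gamma^X\pi)\big\}_x + \big\{\beta^2(\pi_y + \pi - \gamma^Y\pi)\big\}_y + 2(\bar\rho\alpha\beta\pi)_{xy} = 0.
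\end{equation}
Then there is a joint model with these coefficients and stationary law $\pi$.
\end{lem}

\begin{proof}
Equation \eqref{eq:fp} says that $\int \mathcal{L}\phi\,\dd\pi = 0$ for $\phi \in C_c^\infty((0,\infty)^2)$. Take a c\`adl\`ag version of the stationary solution, and let $\tau_n$ be its exit time from $(1/n,n)^2$. As $\mathcal{L}$ is a differential operator, the process is continuous and solves \eqref{eq:sde} up to $\tau_n$. It remains to show that $\tau_n \to \infty$.

Choose a smooth function $j \geq 0$ with $j'(x) = -e^x\alpha^{-2}(x)$ on $(0,1]$ and $j(x) = x$ on $[2,\infty)$. It tends to infinity at both ends. We have $\mathcal{L}j = 0$ for $x \leq 1$, and $|\mathcal{L}j| \leq K\alpha^2(1+|\gamma^X|)$ for $x \geq 1$. Thus, $\mathcal{L}j$ is $\pi$-integrable by \eqref{eq:slow}. For compact $\Gamma$, stationarity gives
\[
\E\big[ j(\xi_{t \wedge \tau_n}) \one_{\{(\xi_0,\zeta_0) \in \Gamma\}} \big] \leq \sup_\Gamma j + t \int |\mathcal{L}j| \,\dd\pi.
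\]
There is a similar bound for $\zeta$. Neither depends on $n$, so $\PP(\tau_n \leq t) \to 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
By Lemma \ref{lem:limit} and \eqref{eq:reduce}, the tail function of a model in $\mathcal{M}$ satisfies \eqref{eq:ineq}. This inequality and membership of $\mathcal{W}$ are preserved under locally uniform limits. We prove the converse in three parts.

(1) \textit{Smoothing}: By \eqref{eq:ineq}, $\mu$ has a density. We split it as $\mu = \mu_1+\mu_2$, where
\begin{equation} \label{eq:split}
0 \leq \mu_1 \leq \epsilon_1(w-w') + \eta_1, \qquad 0 \leq \mu_2 \leq \epsilon_2 w' + \eta_2 e^z.
\end{equation}
For $n \geq 2$, let $\psi_n(z) = c_n/\cosh(nz)$, with $c_n$ chosen so that $\int \psi_n(z)\cosh(z) \dd z = 1-1/n$. Then $w * \psi_n \to w$ uniformly. It therefore suffices to find a model with tail function $w * \psi_n$, and we replace $w,\mu,\mu_1,\mu_2$ by their convolutions with $\psi_n$. This preserves \eqref{eq:rep} and \eqref{eq:split}. The new functions are smooth, and
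\[
|\mu_i'| \leq n\mu_i, \qquad \mu \leq K\min(1,e^z), \qquad \int \mu \leq 1-\frac1n, \qquad \int e^{-z}\mu \leq 1-\frac1n.
\]

(2) \textit{The model}: Put $p^{(i)}(x,y) = \chi(x)\chi(y)e^{-x}\mu_i(x-y)$ and $\tilde p = p^{(1)}+p^{(2)}$. The margins of $\tilde p$ are $e^{-x}a_1(x)$ and $e^{-y}a_2(y)$, where
\[
a_1(x) = \chi(x)\int \chi(x-z)\mu(z)\dd z, \qquad a_2(y) = \chi(y)\int \chi(y+z)e^{-z}\mu(z)\dd z.
\]
These functions take values in $[0,1-1/n]$. Their derivatives are bounded and vanish at infinity. Hence,
\[
p = \tilde p + p^{(0)}, \qquad p^{(0)}(x,y) = \frac{(1-a_1(x))(1-a_2(y))}{1-\iint \tilde p}\, e^{-x-y},
\]
is a positive, smooth density with standard exponential margins.

Set $\mathcal{D} = \alpha^2+\beta^2-2\rho\alpha\beta$ and $g = \tilde p_x + \tilde p_y + \tilde p$, and note that $g = 0$ on $[2,\infty)^2$. We define $\bar\rho = \rho\tilde p/p$, which is at most $\rho$, and
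\begin{equation} \label{eq:gamma}
\begin{aligned}
\gamma^X p &= g + p^{(0)}_x + p^{(0)} - \alpha^{-2}\big(\mathcal{D}p^{(1)}\big)_y, \\
\gamma^Y p &= g + p^{(0)}_y + p^{(0)} - \beta^{-2}\big(\mathcal{D}p^{(2)}\big)_x.
\end{aligned}
\end{equation}
With $\pi = p$, the left-hand side of \eqref{eq:fp} equals
\[
\big(\mathcal{D}p^{(1)} - \alpha^2\tilde p\big)_{xy} + \big(\mathcal{D}p^{(2)} - \beta^2\tilde p\big)_{xy} + 2(\rho\alpha\beta\tilde p)_{xy} = 0.
\]
Since $p^{(0)}_x + p^{(0)} = -a_1' p^{(0)}/(1-a_1)$, we have $\gamma^X = 0$ for $x \leq 1$. For $x \geq 1$,
\[
\alpha^2|\gamma^X| p \leq K\alpha^2 e^{-x-y} + K(\alpha^2+\beta^2)e^{-x}\mu(z)\one_{\{y \geq 1\}}.
\]
This is integrable by \eqref{eq:slow}, because the margins of $e^{-x}\mu(z)$ are bounded by $e^{-x}$ and $e^{-y}$. The same applies to $\gamma^Y$, so Lemma \ref{lem:exist} provides a joint model.

(3) \textit{Verification}: Integration of $p$ gives $e^L H(L,L-z) = w(z) + O(e^{-L})$, so the tail function is $w$. For $x,y \geq 2$, integration of $p$ and of \eqref{eq:gamma} in one variable gives
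\begin{align*}
A^X &= \alpha^{-2}\mathcal{D}\mu_1(z) + O(e^{-y}), & \PP(\zeta_0 > y \mid \xi_0 = x) &= (w-w')(z) + O(e^{-y}), \\
A^Y &= \beta^{-2}\mathcal{D}e^{-z}\mu_2(z) + O(e^{-x}), & \PP(\xi_0 > x \mid \zeta_0 = y) &= e^{-z}w'(z) + O(e^{-x}).
\end{align*}
There are no boundary terms at infinity, as $\tilde p \leq K\min(e^{-x},e^{-y})$. When $x,y \to \infty$ with $z$ bounded, $\beta^{-2}\mathcal{D} \to D$. If $r > 0$, also $\alpha^{-2}\mathcal{D} \to D/r^2$, while $\mu_1 = 0$ if $r = 0$. Assumption \ref{asu:spill} now follows from \eqref{eq:split}.
\end{proof}

The upper bounds rest on the following comparison result.

\begin{lem} \label{lem:compare}
Let $D > 0$ and $-\infty < z_- < 0 < z_+ < \infty$. Let $w$ be positive and continuous on $[z_-,z_+]$ and $C^2$ in its interior, with $w(z_-) = e^{z_-}$ and $w(z_+) = 1$. Suppose that, for every $a > 1$, the function $aw$ violates \eqref{eq:ineq} at each point of $(z_-,z_+)$. Then $\bar\lambda_U \leq w(0)$ for every model in $\mathcal{M}$.
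\end{lem}

\begin{proof}
The function $w^*(z) = \limsup_{L \to \infty} H^L(0,-z)$ is locally Lipschitz and bounded by $\min(1,e^z)$, and $w^*(0) = \bar\lambda_U$. Suppose that $a = \max_{[z_-,z_+]} w^*/w > 1$. The maximum is attained at an interior point $z_0$. By Lemma \ref{lem:limit}, there is a limit $H^\infty$ with $H^\infty(0,-z_0) = w^*(z_0)$. Since $H^L(x,y) = e^{-x}H^{L+x}(0,y-x)$, we have $H^\infty \leq e^{-x}w^*(x-y)$ everywhere. Therefore,
\[
u(x,y) = H^\infty(x,y) - a e^{-x}w(x-y) - \delta\big(x^2+(y+z_0)^2\big)
\]
has a strict local maximum at $(0,-z_0)$ for every $\delta > 0$.

For small $\delta$, Lemma \ref{lem:limit} and \eqref{eq:reduce} give $\mathcal{B}u \geq c > 0$ near that point. As $\mathcal{B}$ has constant coefficients, a sufficiently fine mollification of $u$ satisfies the same inequality and still has a local maximum nearby. This is impossible, because $\mathcal{B}$ has a positive semidefinite second-order part and no zeroth-order term.
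\end{proof}

The extremal functions below meet $\min(1,e^z)$ tangentially. This is the smooth-fit construction familiar from perpetual options on two assets \citep{GS96}.

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Condition \eqref{eq:threshold} is equivalent to $\sqrt{\epsilon_1}+\sqrt{\epsilon_2} \leq 1$. Also,
\[
\inf_{0<q<1} \frac{Q(q)}{q(1-q)} = \inf_{0<q<1}\left\{\frac{\epsilon_1}{q} + \frac{\epsilon_2}{1-q}\right\} - 1 = (\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2 - 1.
\]

(1) \textit{Lower bound}: Suppose that \eqref{eq:threshold} fails, so that $Q \geq cq(1-q)$. Both integrals in \eqref{eq:J} are then finite and continuous in $q_0 \in (0,1)$. The first increases strictly from zero, and the second decreases strictly to zero. Hence, $q_0$ exists and is unique.

Solve $q' = -Q(q)$ with $q(0) = q_0$ on the maximal interval $(z_-,z_+)$ where $0 < q < 1$. This interval is bounded if $\epsilon_1,\epsilon_2 > 0$. Set $q = 1$ to its left and $q = 0$ to its right, and define $w(z) = \exp(-J+\int_0^z q)$. A change of variables gives $\int_0^\infty q = \int_{-\infty}^0 (1-q) = J$. Thus, $w \leq \min(1,e^z)$, with equality outside $(z_-,z_+)$. Moreover, $w$ is $C^1$, and
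\begin{equation} \label{eq:extremal}
w'-w'' = (q-q^2-q')w = \big\{\epsilon_1(w-w') + \epsilon_2 w'\big\} \one_{(z_-,z_+)}.
\end{equation}
The expression in braces is nonnegative everywhere. So $w \in \mathcal{W}$ satisfies \eqref{eq:ineq}, and Theorem \ref{thm:char} gives models with $\lambda_U \to w(0) = e^{-J}$.

(2) \textit{Upper bound}: By increasing $s_Y$ if necessary, we may assume that $\sqrt{\epsilon_1}+\sqrt{\epsilon_2} \geq 1$, so that $Q \geq 0$ on $[0,1]$. For $\delta \geq 0$, let
\[
J_\delta = \min_{0 \leq t \leq 1} \max\left\{ \int_0^t \frac{q\,\dd q}{Q(q)+\delta},\ \int_t^1 \frac{(1-q)\,\dd q}{Q(q)+\delta} \right\}.
\]
For $\delta > 0$, the function from part (1) with parameters $(\epsilon_1+\delta,\epsilon_2+\delta)$ meets the conditions of Lemma \ref{lem:compare}, by \eqref{eq:extremal}. Hence, $\bar\lambda_U \leq e^{-J_\delta}$.

As $\delta \downarrow 0$, the continuous functions of $t$ being minimized increase to the one with $\delta = 0$. By compactness, $J_\delta \uparrow J_0$. If \eqref{eq:threshold} fails, then $J_0 = J$. If $\sqrt{\epsilon_1}+\sqrt{\epsilon_2} = 1$, then $Q(q) = (q-\sqrt{\epsilon_1})^2$. In that case one of the two integrals diverges for every $t$, so $J_0 = \infty$. This proves (i) and the formula in (ii).

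(3) \textit{Pointwise bounds}: Suppose that \eqref{eq:threshold} fails and that $\epsilon_1,\epsilon_2 > 0$. Then $r > 0$, and $Q > 0$ on $[0,1]$, so $J$ is continuous in the parameters at this point. It is therefore enough to approximate the function $w$ from part (1) for slightly smaller values $\tilde\epsilon_i < \epsilon_i$. We use the split
\[
\mu_1 = \tilde\epsilon_1(w-w')\one_{(z_-,z_+)}, \qquad \mu_2 = \tilde\epsilon_2 w'\one_{(z_-,z_+)}.
\]
The only jump of $\mu_1$ is downward, at $z_+$, and the only jump of $\mu_2$ is upward, at $z_-$. Consequently, $\mu_1' \leq \tilde\epsilon_1\mu$ and $\mu_2-\mu_2' \leq \tilde\epsilon_2\mu$. These inequalities survive convolution with $\psi_n$, after which $\mu \leq K_n e^{-n|z|}$. By \eqref{eq:gamma}, as $\min(x,y) \to \infty$,
\[
\gamma^X \leq \frac{\tilde\epsilon_1\mathcal{D} + |\mathcal{D}_y|}{\alpha^2} \cdot \frac{\tilde p}{p} + o(1), \qquad \gamma^Y \leq \frac{\tilde\epsilon_2\mathcal{D} + |\mathcal{D}_x|}{\beta^2} \cdot \frac{\tilde p}{p} + o(1).
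\]
Here, $|\mathcal{D}_x|+|\mathcal{D}_y| = o(\alpha^2+\beta^2)$, and $|\log(\alpha/\beta) - \log r| \leq K|z|/\min(x,y) + o(1)$ by \eqref{eq:slow}.

We can thus choose $\delta > 0$, independent of $n$, such that the two leading fractions are eventually below $s_X-c$ and $s_Y-c$ on the cone $|z| \leq \delta\min(x,y)$. Outside the cone, they are eventually at most $Ke^{|z|}$, while $\tilde p/p \leq K_n e^{y-n|z|}$ and $y \leq (1+1/\delta)|z|$. For $n \geq 3+1/\delta$, the products tend to zero there. Hence, \eqref{eq:pointwise} holds.

(4) \textit{The symmetric case}: Here, $q_0 = 1/2$ and $Q(q) = (q-\frac12)^2 + (2k)^{-2}$. Integration gives $J = k\arctan k - \frac12\log(1+k^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rare}]
For each $z_- \leq 0$, setting the first integral equal to one determines $z_+$ as a continuous function of $z_-$. The second integral is below one at $z_- = 0$. It exceeds one whenever $z_+ \leq 0$, and otherwise it is at least $(\eta_1+\eta_2)|z_-|$. Hence, it equals one for some $z_- < 0 < z_+$.

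Define $w$ by \eqref{eq:rep} with $\mu = (\eta_1+\eta_2 e^z)\one_{(z_-,z_+)}$. Then $w \in \mathcal{W}$, $w(z_-) = e^{z_-}$ and $w(z_+) = 1$. Inequality \eqref{eq:ineq} holds, with equality on $(z_-,z_+)$. Theorem \ref{thm:char} and Lemma \ref{lem:compare} show that the supremum is $w(0)$. In the symmetric case, $z_\pm = \pm k$, and $k \sim \log(1/\eta)$ as $\eta \to 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
(1) \textit{Necessity}: Consider a model with no spillovers and $\lambda_* = \liminf \lambda(L) > 0$. Then $A^X = A^Y = 0$, and Theorem \ref{thm:threshold}(i) with $\rho = 1$ forces $r = 1$.

For $x \geq 1$, let $S_1(x) = 1+\int_1^x e^t\alpha^{-2}(t)\dd t$, which is a scale function of the first marginal model. By \eqref{eq:slow},
\[
S_1 = e^x\alpha^{-2}\big(1+O(1/x)\big), \qquad \tilde\alpha \equiv \alpha S_1'/S_1 = \alpha\big(1+O(1/x)\big).
\]
Define $S_2$ and $\tilde\beta$ similarly, and put $u(x,y) = \sqrt{S_1(x)S_2(y)}$. The spillover terms in $\mathcal{L}$ have conditional mean zero, so we omit them. Then
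\[
\mathcal{L}u = -\tfrac18 \tilde D u, \qquad \tilde D = (\tilde\alpha-\tilde\beta)^2 + 2(1-\rho_0)\tilde\alpha\tilde\beta \geq 0.
\]

Let $\omega(x) = \chi(x)(1-\chi(x-L+1))$, and apply $\E[\mathcal{L}f] = 0$ to $f = \omega(x)\omega(y)u$. By \eqref{eq:slow}, the terms that contain a derivative of $\omega(x)$ are bounded by
\[
K(\alpha^2+\alpha\beta)u \leq K e^{(x+y)/2}(1+\alpha/\beta) \leq K\big(e^{(3x+y)/4} + e^{(x+3y)/4}\big).
\]
They vanish unless $x \in [1,2] \cup [L,L+1]$ and $y \in [1,L+1]$. The part with $x \in [1,2]$ has bounded expectation, since $\E[e^{3\zeta_0/4}] < \infty$. The other part is at most $Ke^L$ on an event of probability at most $e^{-L}$. The terms with a derivative of $\omega(y)$ are symmetric. Letting $L \to \infty$, we get
\begin{equation} \label{eq:energy}
\E\big[\tilde D\, u(\xi_0,\zeta_0) \one_{\{\xi_0 \geq 2,\, \zeta_0 \geq 2\}}\big] < \infty.
\end{equation}

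Choose $\ell$ with $2e^{-\ell} \leq \lambda_*/4$, and let $E_L = \{(\xi_0,\zeta_0) \in (L,L+\ell]^2\}$. For large $L$, $\PP(E_L) \geq \lambda_* e^{-L}/2$. On $E_L$, we have $u \geq ce^L\beta^{-2}(L)$, $\tilde\alpha = \alpha(L)(1+O(1/L))$ and $\tilde\beta = \beta(L)(1+O(1/L))$. It follows that
\[
\left(\frac{\alpha(L)}{\beta(L)}-1\right)^2 + \E[1-\rho_0 \mid E_L] \leq K\,\E\big[\tilde D u \one_{E_L}\big] + \frac{K}{L^2}.
\]
We integrate over $L$ and use $\int \one_{E_L}\dd L \leq \ell$ and \eqref{eq:energy}. This proves \eqref{eq:test} and \eqref{eq:rho}.

(2) \textit{Construction}: Suppose that \eqref{eq:test} holds, so that $r = 1$. We use a two-dimensional form of the duality of \citet{S76}. With a single Brownian motion $W$, let
\[
\dd M_t^1 = M_t^1\alpha(\hat x_t)\dd W_t, \qquad \dd M_t^2 = M_t^2\beta(\hat y_t)\dd W_t, \qquad \hat x_t = -\log M_t^1, \quad \hat y_t = -\log M_t^2,
\]
where each $M^i$ starts in $(0,1)$ and is frozen if it reaches $0$ or $1$. The coefficients are positive and locally Lipschitz on $(0,1)$. Thus, each $M^i$ is a bounded martingale with limit in $\{0,1\}$, and it is nondecreasing in its starting point.

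Let $U_i$ be the infimum of the rational starting points for which $M_\infty^i = 1$. Since $\PP(M_\infty^i = 1) = M_0^i$, the variable $U_i$ is uniform. The law $\pi$ of $(-\log U_1,-\log U_2)$ has standard exponential margins, and its survival function is
\[
H(x,y) = \E\big[M_\infty^1 M_\infty^2 \mid \hat x_0 = x, \hat y_0 = y\big] \geq e^{-x-y}.
\]
The inequality holds because $M^1M^2$ is a submartingale.

The function $H$ is continuous. By the Markov property and Dynkin's formula, it is a viscosity solution of
\[
\alpha^2(H_{xx}+H_x) + \beta^2(H_{yy}+H_y) + 2\alpha\beta H_{xy} = 0.
\]
A continuous viscosity solution of a linear degenerate elliptic equation with smooth coefficients is also a solution in the sense of distributions \citep{I95}. Applying $\partial_{xy}$ gives \eqref{eq:fp} for $\pi = H_{xy}$, with $\gamma^X = \gamma^Y = 0$ and $\bar\rho = 1$. Lemma \ref{lem:exist} provides the joint model.

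(3) \textit{Tail dependence}: Take $L' > L \geq 2$, and start from $\hat x_0 = \hat y_0 = L'$. Define $\dd\mathbb{Q} = e^{L'}M_\infty^1\dd\PP$ and $N = M^2/M^1$. Let $\tau$ be the first time at which $\hat x = L$ or $N \notin (1/2,2)$. Under $\mathbb{Q}$, $M_\infty^1 = 1$, so $\tau$ is finite. By Girsanov's theorem, up to time $\tau$,
\[
\dd\hat x = -\tfrac12\alpha^2(\hat x)\dd t - \alpha(\hat x)\dd\tilde W, \qquad \dd N = N\big(\beta(\hat y)-\alpha(\hat x)\big)\dd\tilde W,
\]
for a $\mathbb{Q}$-Brownian motion $\tilde W$. In the clock $\int\alpha^2(\hat x)\dd t$, the process $\hat x$ is a Brownian motion with drift $-1/2$, whose expected occupation density is at most $2$. As $|\hat x-\hat y| \leq \log 2$ before $\tau$, \eqref{eq:slow} yields
\[
\E^{\mathbb{Q}}\big[(N_\tau-1)^2\big] \leq K\int_L^\infty \left\{ \left(\frac{\alpha(x)}{\beta(x)}-1\right)^2 + \frac{1}{x^2} \right\} \dd x \equiv \delta_L^2,
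\]
where $\delta_L$ does not depend on $L'$ and tends to zero.

By optional stopping, $\lambda(L') = \E^{\mathbb{Q}}[\Theta]$, where $\Theta = e^{\hat x_\tau}H(\hat x_\tau,\hat y_\tau) \in [0,1]$. If $\hat x_\tau = L$, then $|\Theta-\lambda(L)| \leq e^L|e^{-\hat y_\tau}-e^{-L}| = |N_\tau-1|$. Otherwise, $|N_\tau-1| \geq 1/2$. Hence, $|\lambda(L')-\lambda(L)| \leq 2\delta_L$, and $\lambda_U$ exists.

Finally, $\Theta \geq e^{-\hat y_\tau} \geq e^{-L}/2$ on $\{\hat x_\tau = L\}$, and this event has $\mathbb{Q}$-probability at least $1-4\delta_L^2$. Fixing a large $L$ and letting $L' \to \infty$ gives $\lambda_U > 0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gumbel}]
For $w = w_\theta$, we have $\mu = (\theta-1)e^{\theta z}(1+e^{\theta z})^{1/\theta-2}$. With $t = 1/(1+e^{\theta z})$,
\[
(\theta-1)\frac{w}{\mu} = \frac{t^{1/\theta}+(1-t)^{1/\theta}-1}{t(1-t)} = g(t)+g(1-t), \qquad g(t) = \frac{(1-t)^{1/\theta-1}-1}{t}.
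\]
The power series of $g$ has positive coefficients, so $g$ is convex. Thus, $\mu/w$ is largest at $z = 0$, where it equals $c_\theta/2$.

Since $w'(0) = w(0)/2$, inequality \eqref{eq:ineq} at $z = 0$ reads $c_\theta \leq \epsilon_1+\epsilon_2$, which is \eqref{eq:gumbel}. The second claim follows from $D \geq (1-\rho)(1+r^2)$. If $\epsilon_1 = \epsilon_2$, then \eqref{eq:ineq} reads $\mu/w \leq \epsilon_1$, and Theorem \ref{thm:char} gives the converse.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nogumbel}]
We have $H_{xx}+H_x = (1-u)^2C_{uu}$ and $H_{xy} = (1-u)(1-v)C_{uv}$. As $A^X = A^Y = 0$ and $|\bar\rho| \leq 1$, equation \eqref{eq:pde} gives
\[
\big|\alpha^2(1-u)^2C_{uu} + \beta^2(1-v)^2C_{vv}\big| \leq 2\alpha\beta(1-u)(1-v)C_{uv}.
\]
Fix $u \in (0,1)$ and let $\delta = 1-v \to 0$. Write $C(u,v) = \Psi(u,t)$ with $t = (-\log v)^\theta \sim \delta^\theta$. The function $\Psi$ is smooth near $(u,0)$, with $\Psi(u,0) = u$ and $\partial_t\Psi(u,0) < 0$. Hence,
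\[
C_{uu} = O(\delta^\theta), \qquad \delta C_{uv} = O(\delta^\theta), \qquad \delta^2C_{vv} \sim \theta(\theta-1)\,\partial_t\Psi(u,0)\,\delta^\theta.
\]
Dividing by $\delta^\theta$, we obtain $\beta^2(y) \leq K(1+\beta(y))$ for large $y$. So $\beta$ is bounded on $[1,\infty)$, and by symmetry so is $\alpha$.
\end{proof}

\end{document}
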